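\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\bPhi}{{\boldsymbol\Phi}}
\newcommand{\bGamma}{{\boldsymbol\Gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
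\newcommand{\Var}{\mathrm{Var}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}

\title{Universal Optimality of Gaussian Data Sketching\\ for Bayesian Varying Coefficient Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian data sketching replaces $N$ observations by $M\ll N$ linear combinations that are chosen without looking at the data. We determine which combinations are best. For varying coefficient models, and for any regression with i.i.d.\ records and Gaussian errors, one choice is asymptotically optimal for all priors at once. No data-oblivious sketch, even one designed for the prior, retains more than $1+o(1)$ times the information retained by the Gaussian sketch. The prior on bounded regression functions is arbitrary and may change with $N$. We need only $M=o(N)$ and that the information grows faster than $\log^3N$. The optimality carries over to estimation: if some oblivious sketch with $M$ rows permits consistent estimation over a bounded function class, then so does the Gaussian sketch with $(1+o(1))M$ rows. We also characterize the sign-invariant sketches that share the optimal information. They are those whose leverage is spread over many records, which includes the Hadamard and Clarkson--Woodruff sketches and excludes subsampling. The optimality can fail when $M$ is proportional to $N$.
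\end{abstract}

\noindent\textbf{Keywords:} Bayes risk, Leverage, Mutual information, Random compression matrix, Varying coefficient models.

\section{Introduction}\label{sec:intro}

We study how to choose the compression matrix in Bayesian data sketching. A sketch multiplies the responses and the predictors by an $M\times N$ matrix $\bPhi$, and the posterior is computed from the $M$ resulting records. \citet{gbb2025} developed this approach for the varying coefficient model
\begin{equation}\label{eq:vcm}
y(\bu)=\bx(\bu)^{\T}\bbeta+\tilde\bx(\bu)^{\T}\bw(\bu)+\epsilon(\bu),\qquad \epsilon(\bu)\stackrel{iid}{\sim}N(0,\sigma^2).
\end{equation}
Here $\bu\in\mathbb R^d$ is a location or a time, $\bx(\bu)$ is a vector of predictors, and the subvector $\tilde\bx(\bu)$ has coefficients $\bw(\bu)$ that change with $\bu$. Their $\bPhi$ has independent Gaussian entries. It is \emph{data oblivious}, meaning independent of the data, and it makes no reference to the basis or the prior used for $\bw$.

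Their contraction rate for coefficients of smoothness $\alpha$ is $M^{-\alpha/(2\alpha+d)}$, which is also the rate obtained by keeping $M$ records and discarding the rest. Rates therefore leave the basic design questions open. Can subsampling do better than sketching? Is anything lost with the cheaper matrices of \citet{ailon2009} and \citet{clarkson2017}, which they name as alternatives? Could a matrix tailored to the prior, perhaps a sparse code, beat them all?

We answer these questions for arbitrary priors. Let $\cI(\bPhi)$ be the expected information gain of the sketched posterior, the criterion of \citet{lindley1956}. Maximizing it is the same as minimizing the expected Kullback--Leibler divergence from the full-data posterior to the sketched posterior. Let $\bGamma_M$ be the Gaussian sketch with $M$ rows. Theorem~\ref{thm:main} shows that, for any sequence of priors on uniformly bounded regression functions,
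\begin{equation}\label{eq:headline}
\frac{\sup_{\bPhi}\cI(\bPhi)}{\cI(\bGamma_M)}\longrightarrow1
\qquad\text{whenever}\quad \frac MN\to0\quad\text{and}\quad\frac{\cI(\bGamma_M)}{\log^3N}\to\infty .
\end{equation}
The supremum is over all oblivious matrices with $M$ rows. No smoothness, sparsity, convexity or independence is required of the prior. Theorem~\ref{thm:risk} deduces that the Gaussian sketch also needs the fewest rows for consistent estimation, up to a factor $1+o(1)$, under every such prior and over every bounded function class. Theorem~\ref{thm:which} shows that a sign-invariant sketch can replace $\bGamma_M$ in \eqref{eq:headline} exactly when its leverage is spread out. Subsampling does not qualify, and it can lose an arbitrarily large factor.

Earlier guarantees for sketched posteriors analyze a given sketch or family of sketches \citep{geppert2017,gs2021,gbb2025}. Sharp comparisons between sketches have concentrated on least squares \citep{dobriban2019,ahfock2021}. In that setting \citet{epperly2026} prove that a random orthonormal matrix is a minimax embedding, and \citet{mourtada2022} shows that a Gaussian design is nearly the most favorable one. For constrained least squares, \citet{pilanci2016} give a lower bound for general oblivious sketches that holds up to a constant factor. In compressed sensing, \citet{wu2012} show that Gaussian matrices attain the optimal noise-sensitivity threshold for signals with i.i.d.\ coordinates. We know of no earlier comparison of all oblivious sketches with leading constant one under a general prior.

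Our proof compares every sketch with a variational quantity built from the replica-symmetric formula of \citet{tanaka2002}. That formula was proved for product priors by \citet{reeves2019} and \citet{barbier2020}, and it was extended to certain correlated designs by \citet{barbier2018} and to multilayer priors by \citet{chen2021}. \citet{reeves2017a} conjectures it more widely. These results describe particular random ensembles and have errors $o(M)$, whereas in nonparametric problems the information is itself $o(M)$. We therefore prove the version that we need, with a relative error that is uniform over priors. The main new step is the matching upper bound for an arbitrary matrix, whose rows may share records and so be dependent. It removes from the sketch one or two directions at a time and never requires independent rows. We credit the tools borrowed from this literature where they are used.

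Section~\ref{sec:model} defines the compressed model and the criteria. Section~\ref{sec:theory} states the optimality theorems. Section~\ref{sec:choice} compares particular sketches, and Section~\ref{sec:summary} summarizes. Complete proofs are in the Appendix.

\section{Compressed Varying Coefficient Models}\label{sec:model}

\subsection{Model construction}

Write $V_i=(\bu_i,\bx(\bu_i))$ for the design of the $i$th record and $V=(V_1,\dots,V_N)$. With $f(\bu,\bx)=\bx^{\T}\bbeta+\tilde\bx^{\T}\bw(\bu)$, model \eqref{eq:vcm} becomes
\begin{equation}\label{eq:reg}
y_i=f(V_i)+\epsilon_i,\qquad i=1,\dots,N .
\end{equation}
Any prior for $(\bbeta,\bw)$ induces a prior $\pi$ for $f$. We use nothing about $f$ beyond \eqref{eq:reg}.

An \emph{oblivious sketch} is a fixed or random matrix $\bPhi$ with $N$ columns that is independent of $f$, $V$ and the errors. Its distribution may depend on $\pi$ and on the law of the design. The analyst sees $(\bPhi,V,\bPhi\by)$. Only the row space of $\bPhi$ matters, so we may take its rows to be orthonormal. The compressed errors are then i.i.d., and the compressed likelihood of \citet{gbb2025} is exact. The diagonal entries $p_1,\dots,p_N$ of the projection onto the row space are the \emph{leverages}. They lie in $[0,1]$ and sum to the rank. The Gaussian sketch $\bGamma_M$ has i.i.d.\ $N(0,1/N)$ entries, so its row space is uniformly distributed.

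\subsection{Information \& Predictive Risk}

Let $\Pi(\cdot\mid\cdot)$ denote a posterior for $f$. The information in a sketch is
\[
\cI(\bPhi)=\E\,\KL\{\Pi(\cdot\mid\bPhi,V,\bPhi\by)\,\|\,\pi\}=I(f;\bPhi\by\mid\bPhi,V),
\]
where $I$ is mutual information in nats. By the chain rule,
\[
\E\,\KL\{\Pi(\cdot\mid V,\by)\,\|\,\Pi(\cdot\mid\bPhi,V,\bPhi\by)\}=I(f;\by\mid V)-\cI(\bPhi).
\]
Let $Q$ be the law of $V_1$ and $\|\cdot\|$ the norm of $L_2(Q)$. The Bayes risk of a sketch is
\[
\cR(\bPhi)=\E\|f-\E(f\mid\bPhi,V,\bPhi\by)\|^2 ,
\]
which is the mean squared prediction error at a new record minus $\sigma^2$. For a class $\mathcal F$ of regression functions, $\cR^*(\bPhi,\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\E_f\|\hat f-f\|^2$ is the minimax risk of estimators based on $(\bPhi,V,\bPhi\by)$.

\section{Optimality of Gaussian Sketching}\label{sec:theory}

\subsection{Definitions and Notations}

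The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. For a square integrable random vector $S$ and side information $\cC$, put $\sI(S\mid\cC)=I(S;S+\epsilon\mid\cC)$, where $\epsilon$ is standard normal and independent of $(S,\cC)$. We use three published facts.
\begin{enumerate}[(F1)]
\item The function $\gamma\mapsto\sI(\sqrt\gamma S\mid\cC)$ is concave, and its derivative equals $\frac12\E|S-\E(S\mid\sqrt\gamma S+\epsilon,\cC)|^2$ \citep{guo2005}. In particular,
\[
\E|S-\E(S\mid S+\epsilon,\cC)|^2\le2\,\sI(S\mid\cC)\le\E|S-\E(S\mid\cC)|^2 .
\]
\item For a fixed matrix $A$, the quantity $\sI(AS)$ is a concave function of $A^{\T}A$ \citep{reeves2018}.
\item If orthogonal projections $P_i$ of $\mathbb R^m$ and weights $c_i\ge0$ satisfy $\sum_ic_iP_i=\Id$, then differential entropy satisfies $h(Y)\le\sum_ic_ih(P_iY)$. When $P_i=\theta_i\theta_i^{\T}$, we also have $\E\prod_iF(\langle g,\theta_i\rangle)^{c_i}\le\{\E F(g_1)\}^m$ for $F\ge0$ and $g\sim N(0,\Id)$. These are two forms of the geometric Brascamp--Lieb inequality \citep{ball1989,barthe1998,carlen2009}.
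\end{enumerate}
We can generate $S+S'+\epsilon$ by adding separate observations of $S$ and $S'$ with noise variances $\lambda$ and $1-\lambda$. Hence (F1) gives $\sI(S+S'\mid\cC)\le\sI(S\mid\cC)/\lambda+\sI(S'\mid\cC)/(1-\lambda)$. Optimizing over $\lambda$,
\begin{equation}\label{eq:triangle}
\big|\sI(S+S'\mid\cC)^{1/2}-\sI(S\mid\cC)^{1/2}\big|\le(\E|S'|^2/2)^{1/2}.
\end{equation}

The lemmas below concern a prior $\pi$ with finite support in the ball of radius $R\ge1$ of a Euclidean space $(\mathbb H,\|\cdot\|)$. No constant depends on the support or on the dimension. A \emph{feature} is a random linear functional $\xi$ on $\mathbb H$ with $\E\xi(g)=0$ and $\E\xi(g)^2=\|g\|^2$ for all $g$. It is \emph{regular} if it is standard Gaussian, or satisfies $|\xi(f)|\le R$ on the support of $\pi$, or is a mixture of these two kinds. A \emph{frame experiment of size $m$} reveals independent features $\xi_1,\dots,\xi_n$ together with
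\begin{equation}\label{eq:frame}
Y=Af+\epsilon\in\mathbb R^m,\qquad Af=\sum_{i=1}^n\phi_i\,\xi_i(f),\qquad\sum_{i=1}^n\phi_i\phi_i^{\T}=\Id .
\end{equation}
The $\phi_i$ are fixed vectors, and we omit any that vanish. We write $p_i=|\phi_i|^2$ and $\theta_i=\phi_i/|\phi_i|$. In applications the $\phi_i$ are the columns of $\bPhi$, and $\xi_i$ is evaluation at $V_i$ after centering or a random change of sign.

The information $\sI(Af\mid A)$ of \eqref{eq:frame} depends on the experiment only through the law of $A$. If all features are Gaussian, it does not depend on the $\phi_i$, and we call it $\cG_m$. The rows of $A$ are then i.i.d., so $\cG_m$ is concave in $m$.

For a prior $\nu$ on $\mathbb H$, let $\cW_\nu(s)=\sI(\sqrt s f)$ with $f\sim\nu$. This is the information in the white noise model with sample size $s$. Put $L_k(s)=\frac12\{s-k-k\log(s/k)\}\ge0$ and
\begin{equation}\label{eq:S}
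\cS_M=\inf\sum_l w_l\big\{\KL(\nu_l\|\pi)+\cW_{\nu_l}(s_l)+L_M(s_l)\big\}.
\end{equation}
The infimum is over all finite mixtures $\pi=\sum_lw_l\nu_l$ and all $s_l>0$. By (F1), an optimal $s_l$ solves $s_l=M/(1+e_l)$, where $e_l$ is the white noise Bayes risk of $\nu_l$ at $s_l$. It plays the role of an effective sample size.

\subsection{Assumptions, Framework and Main Results}

We work under three assumptions.
\begin{enumerate}[(A)]
\item The $V_i$ are i.i.d., and $f$, $V$ and the errors are independent.
\item The errors are i.i.d.\ normal with known variance, scaled so that $\sigma^2=1$.
\item The prior satisfies $\|f\|_\infty\le R$ almost surely, for some $R\ge1$.
\end{enumerate}
Assumption~(A) places no condition on the design law. Assumption~(C) bounds the ratio of signal to noise, and Corollary~\ref{cor:gp} relaxes it.

The first lemma bounds risk by information. The second uses it to show that records of small leverage behave as if they were Gaussian, with a multiplicative error.

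\begin{lemma}\label{lem:risk}
In a frame experiment of size $m$ with regular features, the Bayes risk $e$ and the information $I$ satisfy $me\le CR^2I$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:risk}.\end{proof}

\begin{lemma}\label{lem:replace}
In a frame experiment of size $m\ge2$ with regular features, replace each feature $\xi_i$ for which $p_i\le\delta$ by a standard Gaussian one. The information changes by a factor between $\exp(-CR^4\sqrt\delta)$ and $\exp(CR^4\sqrt\delta)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:replace}.\end{proof}

Records of large leverage do not behave as if they were Gaussian. The next two lemmas together show that they can only lose information, to first order.

\begin{lemma}\label{lem:upper}
The information $I$ of any frame experiment of size $M\ge2$ with regular features satisfies, for every $s>0$,
\[
I\le\exp(CR^4M^{-1/12})\{\cW_\pi(s)+L_M(s)\}.
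\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{lemma}\label{lem:lower}
For every $M\ge2$, we have $\cS_M^{1/2}\le\cG_M^{1/2}+CR^8(\log M)^{3/2}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

We can now state the main result. Write $\cI_M=\cI(\bGamma_M)$ and
\[
\eta=M^{-1/12}+(M/N)^{1/2},\qquad
\mathcal E=R^4\eta\,\cI_M+R^8(\cI_M\log^3N)^{1/2}+R^{16}\log^3N .
\]

\begin{theorem}\label{thm:main}
Suppose that (A)--(C) hold and $R^4\eta\le1$. Every oblivious sketch $\bPhi$ with at most $M$ rows satisfies
\[
\cI(\bPhi)\le\cI(\bGamma_M)+C\mathcal E .
\]
In particular, \eqref{eq:headline} holds for every sequence of design laws and priors with $R$ fixed.
\end{theorem}
\begin{proof}
The details are in Appendix~\ref{app:main}. The argument has four steps.\\
\emph{Step 1:} By \eqref{eq:triangle}, it is enough to treat priors with finite support.\\
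\emph{Step 2:} After one row is set aside for the mean of $f$, any $\bPhi$ gives a frame experiment. Lemma~\ref{lem:upper}, applied to each component in \eqref{eq:S}, bounds $\cI(\bPhi)$ in terms of $\cS_M$.\\
\emph{Step 3:} Lemma~\ref{lem:lower} bounds $\cS_M$ in terms of $\cG_M$.\\
\emph{Step 4:} The leverages of $\bGamma_M$ are small, so Lemma~\ref{lem:replace} bounds $\cG_M$ in terms of $\cI(\bGamma_M)$.
\end{proof}

For a prior of smoothness $\alpha$, the information is typically of order $M^{d/(2\alpha+d)}$, so the logarithmic terms are negligible when $M$ is a power of $N$. This covers the choice $M\approx10\sqrt N$ of \citet{gbb2025}. Some additive term is unavoidable: if $f$ is an unknown constant, the sample mean carries about $\frac12\log N$ nats in a single row.

Since the dependence on $R$ is polynomial, light tails can be truncated.

\begin{corollary}\label{cor:gp}
Suppose that (A) and (B) hold, and fix $a,b>0$. Let $N^a\le M\le N^{1-a}$ and $\cI(\bGamma_M)\ge N^a$, and assume that $\E[\|f\|_\infty^21\{\|f\|_\infty>\log^bN\}]\le1/N$. Then $\sup_{\bPhi}\cI(\bPhi)/\cI(\bGamma_M)\to1$.
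\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

With bounded predictors and fixed variance components, the tail condition holds for Gaussian process priors with bounded paths. It also holds for B-spline expansions with polynomially many Gaussian or spike-and-slab Gaussian coefficients.

Our next theorem passes from information to estimation.

\begin{theorem}\label{thm:risk}
Under the conditions of Theorem~\ref{thm:main}, let $M'=(1+\varepsilon)M\le N$ be an integer, with $0<\varepsilon\le1$. Every oblivious sketch $\bPhi$ with at most $M$ rows satisfies
\begin{equation}\label{eq:bayesrisk}
\cR(\bGamma_{M'})\le\frac{CR^2}{\varepsilon}\Big\{\cR(\bPhi)+\frac{\mathcal E}M\Big\}.
\end{equation}
If also $M\ge\log^3N$, then for every class $\mathcal F$ of functions bounded by $R$,
\begin{equation}\label{eq:minimax}
\cR^*(\bGamma_{M'},\mathcal F)\le\frac{CR^2}{\varepsilon}\Big\{\cR^*(\bPhi,\mathcal F)+R^{16}\Big(\eta+\sqrt{\frac{\log^3N}{M}}\Big)\Big\}.
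\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:thmrisk}.\end{proof}

Let $R$ be fixed and $\log^3N\ll M\ll N$. If the Bayes or minimax risk of some oblivious sketch tends to zero, we can let $\varepsilon\to0$ slowly. The Gaussian sketch is then consistent in the same sense with $(1+o(1))M$ rows. Moreover, the remainder in \eqref{eq:bayesrisk} is $o(\cI_M/M)$ in the setting of \eqref{eq:headline}. It is thus negligible whenever the Bayes risk has the usual nonparametric order $\cI_M/M$.

\section{Choice of the Compression Matrix}\label{sec:choice}

Call a sketch \emph{sign-invariant} if the law of its row space is unchanged when its columns are multiplied by independent random signs. Call a sequence of sketches with at most $M$ rows \emph{efficient} if $\cI(\bPhi)/\cI_M\to1$ for every fixed $R$ and every sequence of priors that satisfies (C) and $\cI_M/\log^3N\to\infty$.

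\begin{theorem}\label{thm:which}
Suppose that (A) and (B) hold and that $Q$ has no atoms.
\begin{enumerate}[(i)]
\item Let $\log^3N\ll M\ll N$. A sequence of sign-invariant oblivious sketches with at most $M$ rows is efficient if and only if
\begin{equation}\label{eq:spread}
\frac1M\,\E\sum_{i=1}^Np_i(1-p_i)\longrightarrow1 .
\end{equation}
\item Fix $\kappa>0$ and let $\kappa N\le M\le N/2$. There are a prior with $\|f\|_\infty\le1$ and an oblivious sketch with $M$ rows such that $\cI(\bPhi)\ge\cI_M+c_\kappa M\ge(1+2c_\kappa)\cI_M$, where $c_\kappa>0$ depends only on $\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:which}.\end{proof}

The randomized Hadamard sketch with $M$ distinct rows has $p_i=M/N$, so it is efficient. The Clarkson--Woodruff sketch adds the records with random signs in $M$ random buckets. A bucket with $n\ge1$ records contributes $1-1/n$ to the sum in \eqref{eq:spread}, and $n\to\infty$ in probability. This sketch is therefore efficient too, although it has only one nonzero entry per column.

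A subsample has $p_i\in\{0,1\}$, so the sum in \eqref{eq:spread} is zero. Its loss can be large. Divide a region of probability $R^{-2}$ into many cells of equal probability. Let $f$ take independent values $\pm R$ on these cells and vanish elsewhere. A subsample of size $M$ carries at most $MR^{-2}\log2$ nats, because each record in the region reveals at most one sign. As the cells shrink, $\cG_M$ tends to $\frac M2\log2$, by the argument for \eqref{eq:cells} below. In the regime of part~(i), an efficient sketch is then asymptotically at least $R^2/2$ times as informative.

\section{Summary}\label{sec:summary}

When $M=o(N)$, an oblivious compression matrix can be chosen before the prior at no first-order cost in information. The Gaussian sketch is optimal for every bounded prior with enough information, and so are the Hadamard and Clarkson--Woodruff sketches. Subsampling is never better to first order and can be much worse.

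The comparison is confined to oblivious sketches. A matrix built from the observed design can retain far more. We have not shown that the Gaussian sketch has the smallest risk constant at the same $M$, and we do not claim that the exponent $1/12$ or the powers of $R$ are sharp.

\appendix

\section{Proof of Lemma~\ref{lem:risk}}\label{app:risk}
\begin{proof}
We start with an inequality of the type used by \citet{zhang2006}. Given side information $\cC$, let an observation have density $q_f$ and marginal density $\bar q$, and put $\alpha(f,f')=\int\sqrt{q_fq_{f'}}$. Let $f'$ be a posterior draw that is independent of $f$ given all the data. Given $\cC$, the triple formed by $f$, $f'$ and the observation has density $q_fq_{f'}/\bar q$ with respect to $\Pi(\cdot\mid\cC)^{\otimes2}$ and the dominating measure. Thus $\bar q/\{\alpha(f,f')\sqrt{q_fq_{f'}}\}$ has mean at most one, and Jensen's inequality gives
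\begin{equation}\label{eq:affinity}
-\E\log\alpha(f,f')\le I(f;\text{observation}\mid\cC).
\end{equation}

Now consider \eqref{eq:frame}, fix $\Delta=f-f'$, and put $\lambda=1/(4R)$. A regular feature has $\E|\xi(\Delta)|^3\le4R\|\Delta\|^2$. By Taylor's theorem, $|\E e^{\mathrm it\xi(\Delta)}|\le\exp(-t^2\|\Delta\|^2/3)$ for $|t|\le\lambda$. Let $F(z)=\exp(-\lambda^2\|\Delta\|^2z^21\{|z|\le1\}/3)$ and $g\sim N(0,\Id)$. By (F3),
\begin{align*}
\alpha(f,f')=\E e^{-|A\Delta|^2/8}&\le\E e^{-\lambda^2|A\Delta|^2/2}
=\E_g\prod_i\E e^{\mathrm i\lambda\langle g,\phi_i\rangle\xi_i(\Delta)}\\
&\le\E_g\prod_iF(\langle g,\theta_i\rangle)^{p_i}\le\{\E F(g_1)\}^m\le e^{-cm\|\Delta\|^2/R^2}.
\end{align*}
Since $\E\|f-f'\|^2=2e$, the lemma follows from \eqref{eq:affinity}.
\end{proof}

\section{Proof of Lemma~\ref{lem:replace}}\label{app:replace}
\begin{proof}
We use Lindeberg's method, as \citet{korada2011} do for mutual information, but we bound the remainder by the information itself. Replace each feature with $p_i\le\delta$ independently with probability $u$, and let $I(u)$ be the resulting information. All features remain regular. The function $I(u)$ is a polynomial, and $I'(u)$ is the sum over these $i$ of the change in information when $\xi_i$ is switched from its original law to the Gaussian law.

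Fix $u$ and $i$. Let $P_i=\Id-\theta_i\theta_i^{\T}$, and let $\cC_i$ consist of $P_iY$ and the features other than $\xi_i$. This is a frame experiment of size $m-1$ that does not involve $\xi_i$. Let $I_i$ and $e_i$ be its information and Bayes risk. Put
\[
a=f-\E(f\mid\cC_i),\qquad B=\sum_{k\ne i}\langle\theta_i,\phi_k\rangle\xi_k(f),\qquad
j_\xi(\tau)=\sI\big(B+\tau\xi(a)\mid\cC_i,\xi\big),
\]
where $\xi$ is a regular feature independent of $(f,\cC_i)$ and $0\le\tau\le1$. By the chain rule, using $\xi$ in position $i$ gives total information $I_i+j_\xi(\sqrt{p_i})$. Two applications of \eqref{eq:triangle}, passing through $\tau=0$, give
\begin{equation}\label{eq:jbound}
j_\xi(\tau)^{1/2}\le\{I(u)-I_i\}^{1/2}+(2e_i)^{1/2}.
\end{equation}

Write $U=\xi(a)$, so that $\E|U|^3\le CRe_i$ and $\E U^6\le CR^4e_i$. Condition on $(\cC_i,\xi)$, and let $q$ and $h(\tau)$ be the density and the entropy of $O=B+\tau U+\epsilon$. With $H_k$ the Hermite polynomials, $(\partial_\tau^kq/q)(O)=\E\{U^kH_k(\epsilon)\mid O\}=:u_k$. Differentiation gives
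\begin{align*}
h'&=-\int\partial_\tau q\,\log q,\qquad h''=-\int\partial_\tau^2q\,\log q-\E u_1^2,\\
h'''&=-\int\partial_\tau^3q\,\log q-3\E u_1u_2+\E u_1^3 .
\end{align*}
At $\tau=0$, the first two derivatives are a linear and a quadratic form in $\xi$, with coefficients determined by $\cC_i$. Their means are therefore the same for all features.

The last two terms of $h'''$ are at most $C\E|U|^3$ in absolute value, by the inequalities of H\"older and Jensen. For the first term, note that $(\log q)'(O)=-\E(\epsilon\mid O)=-\epsilon-D$, where $D=B+\tau U-\E(B+\tau U\mid O)$. Gaussian integration by parts gives
\[
-\int\partial_\tau^3q\,\log q=-\E\{U^3H_3(\epsilon)\log q(O)\}=\E\{U^3H_2(\epsilon)D\}.
\]
Now average over $(\cC_i,\xi)$. By (F1), $\E D^2\le2j_\xi(\tau)$. The Cauchy--Schwarz inequality and \eqref{eq:jbound} yield $\E|h'''(\tau)|\le CR^2\{e_i+I(u)-I_i\}$. By Taylor's theorem,
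\[
|I'(u)|\le CR^2\sqrt\delta\sum_ip_i\{e_i+I(u)-I_i\}.
\]

Lemma~\ref{lem:risk} gives $(m-1)e_i\le CR^2I(u)$, so $\sum_ip_ie_i\le CR^2I(u)$. Since $\sum_ip_iP_i=(m-1)\Id$, we can apply (F3) to $Y$ given the features. Subtracting the entropy of the noise gives $(m-1)I(u)\le\sum_ip_iI_i$, that is, $\sum_ip_i\{I(u)-I_i\}\le I(u)$. Hence $|I'(u)|\le CR^4\sqrt\delta\,I(u)$, and integration over $[0,1]$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\begin{proof}
Write $\cW=\cW_\pi$. Both $\cW$ and $L_M$ are nondecreasing on $[M,\infty)$, so we may assume $s\le M$. We first prove that a frame experiment with $n$ vectors satisfies
\begin{equation}\label{eq:additive}
I\le\cW(s)+L_M(s)+R^2n^{1/2}M^{1/4}.
\end{equation}
We interpolate toward white noise, as \citet{korada2010} and \citet{barbier2020} do for matrices with i.i.d.\ entries.

\emph{Removing one or two directions.} For $\gamma\in[0,1]$ and $t\ge0$, let $\cD$ consist of the features, $Y_\gamma=\sqrt\gamma Af+\epsilon$, and $\sqrt tf+Z$, where $Z$ is standard normal in $\mathbb H$. Let $J(\gamma,t)$ and $e$ be its information and Bayes risk. Form $\cD_{ij}$ by deleting $\xi_i$ and $\xi_j$ and projecting $Y_\gamma$ onto $\{\phi_i,\phi_j\}^\perp$. We allow $i=j$. Let $J_{ij}$, $e_{ij}$ and $\bar f_{ij}$ be the information, the Bayes risk and the posterior mean for $\cD_{ij}$. Then $(\xi_i,\xi_j)$ is independent of $(f,\cD_{ij})$, and $\cD_{ij}$ is a function of $\cD_{ii}$.

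Put $d_i=\xi_i(f-\bar f_{ii})$ and $d=\sum_i\phi_id_i$. We have $\E d_i^2=e_{ii}$. Also $\E\langle d,\epsilon\rangle=0$, because $\langle\phi_i,\epsilon\rangle$ is independent of $d_i$. For $i\ne j$,
\[
\E d_id_j=\E\{\xi_i(\bar f_{ij}-\bar f_{ii})\,d_j\}=\E\{\xi_i(\bar f_{ij}-\bar f_{ii})\,\xi_j(\bar f_{ij}-\bar f_{jj})\}.
\]
Indeed, the first equality drops $\E\{\xi_i(f-\bar f_{ij})d_j\}$, which vanishes because $\xi_j$ is centered and independent of $(f,\cD_{jj})$. The second drops $\E\{\xi_i(\bar f_{ij}-\bar f_{ii})\xi_j(f-\bar f_{ij})\}$, which vanishes because $\xi_i$ is centered and independent of $(f,\cD_{ii})$. Since $\E\xi_i(\bar f_{ij}-\bar f_{ii})^2=e_{ij}-e_{ii}\le e_{ij}-e$, we obtain $|\E d_id_j|\le e_{ij}-e$. Therefore
\begin{equation}\label{eq:d}
\E|d|^2\le Me+\rho(\gamma,t),\qquad\rho=\sum_{i,j}|\langle\phi_i,\phi_j\rangle|\,(e_{ij}-e).
\end{equation}

The remainder $\rho$ is small on average over $t$. For a unit vector $\theta$ we have $\E\langle\theta,Af\rangle^2=\E\|f\|^2\le R^2$. At most two directions were removed, so $0\le J-J_{ij}\le R^2$ by (F1). Moreover $\partial_t(J-J_{ij})=-(e_{ij}-e)/2$. Since $\sum_{i,j}\langle\phi_i,\phi_j\rangle^2=M$, it follows that
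\begin{equation}\label{eq:rho}
\int_0^\infty\rho(\gamma,t)\,dt\le2R^2\sum_{i,j}|\langle\phi_i,\phi_j\rangle|\le2R^2n\sqrt M .
\end{equation}

\emph{Interpolation.} Let $q=M/s-1$. The vector $\omega=Af-d=\sum_i\phi_i\xi_i(\bar f_{ii})$ is a function of $\cD$. Estimate $Af$ by
\[
\omega+\frac{\sqrt\gamma\,q}{1+\gamma q}\,(Y_\gamma-\sqrt\gamma\,\omega).
\]
The error is $(d-\sqrt\gamma q\epsilon)/(1+\gamma q)$. By (F1) and \eqref{eq:d},
\[
\partial_\gamma J\le\frac{Me+\rho+M\gamma q^2}{2(1+\gamma q)^2},\qquad\partial_tJ=\frac e2 .
\]
Follow the path $t(\gamma)=t_1+\int_\gamma^1M(1+zq)^{-2}dz$, which starts at $t(0)=t_1+s$. The terms in $e$ cancel, and $\frac M2\int_0^1\gamma q^2(1+\gamma q)^{-2}d\gamma=L_M(s)$. Hence
\[
I\le J(1,t_1)\le\cW(s+t_1)+L_M(s)+\frac12\int_0^1\rho(\gamma,t(\gamma))\,d\gamma .
\]
Use $\cW(s+t_1)\le\cW(s)+R^2t_1/2$, average over $0\le t_1\le2n^{1/2}M^{1/4}$, and apply \eqref{eq:rho}. This proves \eqref{eq:additive}.

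\emph{From additive to relative error.} Put $\zeta=M^{-1/12}$ and $\beta=\{\cW(s)+L_M(s)\}/M$.

Suppose first that $\beta\le\zeta/16$. Since $\E A^{\T}A=M\,\Id$, facts (F2) and (F1) give $I\le\cW(M)\le(M/s)\cW(s)$. With $u=1-s/M$ we have $L_M(s)\ge Mu^2/4$, so $u\le2\sqrt\beta\le1/2$. Thus
\[
\frac IM\le\frac{\beta-u^2/4}{1-u}=\beta+\frac{\beta u-u^2/4}{1-u}\le\beta+2\beta^2\le(1+\zeta)\beta .
\]

Suppose next that $\beta>\zeta/16$. Apply Lemma~\ref{lem:replace} with $\delta=\zeta^2$, at the cost of a factor $\exp(CR^4\zeta)$. The law of the replaced part of $A$ depends on its vectors only through $\Lambda=\sum_{p_i\le\delta}\phi_i\phi_i^{\T}$, so we may substitute for them the $M$ columns of $\Lambda^{1/2}$. At most $M/\delta$ other vectors remain. We can therefore use \eqref{eq:additive} with $n\le2M/\zeta^2$. Its remainder is at most $2R^2M\zeta^2\le32R^2\zeta\,M\beta$. The lemma follows in both cases.
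\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
\begin{proof}
Let $I_\nu(m,s)$ be the information under $\nu$ in the data $\cD$ that consist of $\sqrt sf+Z$ and $m$ pairs $(G_j,G_j(f)+\epsilon_j)$, with standard Gaussian features $G_j$. It is concave in $m$ and concave in $s$. For $0\le m<M$, define
\[
\Psi_m=\inf\sum_lw_l\big\{\KL(\nu_l\|\pi)+I_{\nu_l}(m,s_l)+L_{M-m}(s_l)\big\}
\]
as in \eqref{eq:S}. Then $\Psi_0=\cS_M$ and $\Psi_{M-1}\le I_\pi(M-1,1)\le\cG_M+R^2/2$. For $1\le m<M$ and $k=M-m$, we will show that
\begin{equation}\label{eq:recursion}
\Psi_{m-1}\le\Psi_m+CR^8k^{-1}\{(1+\Psi_m)\log M\}^{1/2}.
\end{equation}
This gives $(1+\Psi_{m-1})^{1/2}\le(1+\Psi_m)^{1/2}+CR^8k^{-1}\sqrt{\log M}$, and summing over $m$ proves the lemma.

A minimizer of $s\mapsto I_\nu(m,s)+L_k(s)$ satisfies
\begin{equation}\label{eq:foc}
s=k/(1+e)\in[k/(2R^2),k],
\end{equation}
where $e$ is the Bayes risk given $\cD$. The minimum is therefore continuous in $\nu$. By Carath\'eodory's theorem on the simplex of priors, the infimum defining $\Psi_m$ is attained. Fix a component $(\nu,s)$ of positive weight in an optimal mixture. Until the last step we work under $\nu$, and we write
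\[
r=\sqrt s,\qquad\Theta=\{(1+I_\nu(m,s))\log M\}^{1/2}.
\]
Let $f'$ be an independent posterior draw, let $\E'$ and $\Var'$ refer to $f'$ alone, and put $\Delta=f'-f$.

We show that optimality forces $\|\Delta\|^2$ to concentrate. The use of curvature at an extremal point follows \citet{mourrat2021}, and the integration by parts in Step~3 adapts an identity of \citet{barbier2019}.

\emph{Step 1: fluctuations given $f$.} For $t>0$, define
\begin{gather*}
\cH_t=\sum_{j=1}^m\Big\{\frac{G_j(\Delta)^2}2-\epsilon_jG_j(\Delta)\Big\}+\frac{t^2\|\Delta\|^2}2-t\langle Z,\Delta\rangle,\\
\iota(t)=-\log\sum_{f'}\nu(f')e^{-\cH_t}.
\end{gather*}
Thus $\iota(t)$ is the log ratio of the likelihood of $f$ to the marginal likelihood when $s=t^2$, and $\E\iota(t)=I_\nu(m,t^2)$. We claim that
\begin{equation}\label{eq:var}
\E\Var\{\iota(t)\mid f\}\le CR^4\{1+I_\nu(m,t^2)\}.
\end{equation}
We use the Gaussian Poincar\'e inequality, with $f'$ drawn from the posterior at $s=t^2$. The gradients of $\iota$ in $Z$ and $\epsilon_j$ are $-t\E'\Delta$ and $-\E'G_j(\Delta)$. By (F1), their squared norms have total mean at most $2I_\nu(m,t^2)$.

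The gradient in $G_j$ is $-\E'(\epsilon_j'\Delta)$, where $\epsilon_j'=\epsilon_j-G_j(\Delta)$ is the residual of $f'$. Let $b$ and $e^-$ be the posterior mean and the Bayes risk without the $j$th pair. Then
\[
\E\|\E'(\epsilon_j'\Delta)\|^2\le2\E\{\epsilon_j'^2\|f'-b\|^2\}+2\E\{\|f-b\|^2\,\E'\epsilon_j'^2\}.
\]
The first expectation on the right is $e^-$, since $(f',\epsilon_j',b)$ has the law of $(f,\epsilon_j,b)$. Including the $j$th pair reweights the posterior by $e^{-\epsilon_j'^2/2}$, which can only decrease the mean of $\epsilon_j'^2$. Before reweighting, that mean averages to at most $1+4R^2$ over $(G_j,\epsilon_j)$. The display is therefore at most $12R^2e^-$. Finally $me^-\le CR^2\{1+I_\nu(m,t^2)\}$, by Lemma~\ref{lem:risk} if $m\ge2$ and because $e^-\le R^2$ if $m=1$. This proves \eqref{eq:var}.

\emph{Step 2: optimality of the mixture.} Let $X(t)=\iota(t)+L_k(t^2)$ and
\[
\mathcal T=\{r\}\cup\{r(1\pm2^{-l}):1\le l\le\lceil\log_2M\rceil\}.
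\]
Split $\nu$ according to the value of $t\in\mathcal T$ that minimizes $\E\{X(t)\mid f\}$, and use $t^2$ in place of $s$ on each piece. The Kullback--Leibler term increases by the entropy of the split, which is at most $\log|\mathcal T|$. The information on each piece is at most the mean of $\iota(t)$ on that piece, because the marginal law minimizes the average divergence from the likelihoods. The split cannot improve on the optimum, so
\[
\E X(r)\le\log|\mathcal T|+\E\min_{t\in\mathcal T}\E\{X(t)\mid f\}.
\]
On $\mathcal T$, concavity gives $I_\nu(m,t^2)\le\frac94I_\nu(m,s)$. Bounding the largest deviation $|\iota(t)-\E\{\iota(t)\mid f\}|$ by the root of the sum of squares and using \eqref{eq:var}, we get
\begin{equation}\label{eq:gain}
\E\big\{X(r)-\min_{\mathcal T}X\big\}\le CR^2\Theta .
\end{equation}

\emph{Step 3: concentration of $\|\Delta\|^2$.} Let $K=16R^2$, and let a dot denote $\partial_t$. By \eqref{eq:foc}, $\dot X(r)=\E'\dot\cH_r-re$, and for $t\ge r/2$,
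\[
\ddot X(t)=\E'\|\Delta\|^2-\Var'(\dot\cH_t)+1+k/t^2\le K-\Var'(\dot\cH_t).
\]
Since $r$ minimizes $\E X$, we have $\E\Var'(\dot\cH_r)\le K$.

Put $z=\min\{|\dot X(r)|,Kr/2\}$. If $z/K\ge r2^{-\lceil\log_2M\rceil}$, then $\mathcal T$ contains a downhill step from $r$ of length between $z/(2K)$ and $z/K$. As $\ddot X\le K$, this step lowers $X$ by at least $z|\dot X(r)|/(4K)$. Otherwise $z=|\dot X(r)|\le Kr/M\le K$. With \eqref{eq:gain}, this shows that $\E\{z|\dot X(r)|\}\le CR^4\Theta$.

Let $\psi$ be the Huber function, which equals $x^2$ for $|x|\le Kr/4$ and continues along its tangents. It is convex, $\psi(x)\le\min\{x^2,Kr|x|/2\}$, and $\psi(x+x')\le2\psi(x)+2x'^2$. Hence
\begin{equation}\label{eq:huber}
\E\psi(\dot\cH_r-re)\le2\E\psi(\dot X(r))+2K\le CR^4\Theta .
\end{equation}
Let $f''$ be a further posterior draw. Since $\dot\cH_r=r\|\Delta\|^2-\langle Z,\Delta\rangle$, integration by parts in $Z$ gives, for any function $g$,
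\[
\E\{g(\|\Delta\|)\dot\cH_r\}=r\,\E\{g(\|\Delta\|)\langle f'-f,f''-f\rangle\}=\frac r2\,\E\{g(\|\Delta\|)\|\Delta\|^2\}.
\]
The second equality follows by exchanging $f$ with $f'$ and averaging. So $\E(\dot\cH_r\mid\|\Delta\|)=r\|\Delta\|^2/2$. The variable $r(\|\Delta\|^2/2-e)$ has mean zero and lies where $\psi$ is quadratic. Jensen's inequality, \eqref{eq:huber} and \eqref{eq:foc} now give
\begin{equation}\label{eq:conc}
\Var(\|\Delta\|^2)\le CR^6\Theta/k .
\end{equation}

\emph{Step 4: one more measurement.} We prove a conditional central limit bound in the spirit of \citet{reeves2017b}:
\begin{equation}\label{eq:clt}
I_\nu(m+1,s)-I_\nu(m,s)\ge\tfrac12\log(1+e)-16R^2\Var(\|\Delta\|^2).
\end{equation}
Put $a=f-\E(f\mid\cD)$, $a'=f'-\E(f\mid\cD)$ and $\ell=\|a\|^2\le4R^2$. Given $\cD$, the vectors $a$ and $a'$ are i.i.d.\ and centered. Expanding $\|a-a'\|^2$ shows that
\begin{equation}\label{eq:split}
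\Var(\|\Delta\|^2)\ge2\E(\ell-e)^2+4\E\langle a,a'\rangle^2 .
\end{equation}
Given $\cD$ and a new Gaussian feature $G$, let $\mu$ be the law of $G(a)+\epsilon$, and put $\mu_0=N(0,1+e)$. The left side of \eqref{eq:clt} equals $\frac12\log(1+e)-\E\KL(\mu\|\mu_0)$.

Let $\tilde a=a1\{\ell\le e+\frac12\}$ and $v=1+e-\|\tilde a\|^2\ge\frac12$. Let $\tilde\mu$ be the posterior mixture of the laws $N(G(\tilde a),v)$. The Donsker--Varadhan inequality gives
\[
\KL(\mu\|\mu_0)\le2\KL(\mu\|\tilde\mu)+\chi^2(\tilde\mu\|\mu_0).
\]
By convexity, $\KL(\mu\|\tilde\mu)$ is at most the posterior mean of the divergence from $N(G(a),1)$ to $N(G(\tilde a),v)$. If $\ell\le e+\frac12$, that divergence is at most $(v-1)^2/(2v)\le(\ell-e)^2$. Otherwise its mean over $G$ is at most $\ell/2\le8R^2(\ell-e)^2$. Thus $\E\KL(\mu\|\tilde\mu)\le8R^2\E(\ell-e)^2$.

For the second term, put $\varrho=\langle\tilde a,\tilde a'\rangle/(1+e)$, so that $1-|\varrho|\ge1/\{2(1+e)\}$. By Mehler's formula, $N(G(\tilde a),v)$ has density
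\[
\sum_{j\ge0}\Big(\frac{\|\tilde a\|}{\sqrt{1+e}}\Big)^jh_j\Big(\frac{G(\tilde a)}{\|\tilde a\|}\Big)h_j\Big(\frac{y}{\sqrt{1+e}}\Big)
\]
with respect to $\mu_0$, where $h_j=H_j/\sqrt{j!}$. The density is one if $\tilde a=0$. Orthogonality in $y$ and then in $G$ gives
\[
\E\chi^2(\tilde\mu\|\mu_0)=\E\sum_{j\ge1}\varrho^j=\E\varrho+\E\frac{\varrho^2}{1-\varrho}\le\E\varrho+2\E\langle a,a'\rangle^2 .
\]
Also $\E\varrho\le\E\|\E(a-\tilde a\mid\cD)\|^2\le\E[\ell1\{\ell>e+\frac12\}]\le16R^2\E(\ell-e)^2$. Together with \eqref{eq:split}, these bounds prove \eqref{eq:clt}.

\emph{Step 5: the recursion.} By concavity in $m$, the bound \eqref{eq:clt} also holds for $I_\nu(m,s)-I_\nu(m-1,s)$. By \eqref{eq:foc},
\[
L_{k+1}(s)-L_k(s)=\tfrac12\log\frac ks+\tfrac12\Big\{(k+1)\log\Big(1+\frac1k\Big)-1\Big\}\le\tfrac12\log(1+e)+\frac1{2k}.
\]
The logarithms cancel, and \eqref{eq:conc} gives
\[
I_\nu(m-1,s)+L_{k+1}(s)\le I_\nu(m,s)+L_k(s)+CR^8\Theta/k .
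\]
Use the optimal mixture for $\Psi_m$ as a candidate for $\Psi_{m-1}$. By Jensen's inequality, the average of $\Theta$ over its components is at most $\{(1+\Psi_m)\log M\}^{1/2}$. This proves \eqref{eq:recursion}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:gp}}\label{app:main}

We need one fact about random projections. Let $P$ project onto a uniformly distributed $b$-dimensional subspace of $\mathbb R^n$, and let $\theta$ be a unit vector. Multiplying $|P\theta|^2$ by an independent $\chi^2_n$ variable gives a $\chi^2_b$ variable. By Jensen's inequality,
\begin{equation}\label{eq:beta}
\E\exp(\lambda n|P\theta|^2)\le(1-2\lambda)^{-b/2},\qquad\lambda<1/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1.} Since $L_2(Q)$ is separable, there are finitely valued functions $f_k$ of $f$, bounded by $R$, with $\E\|f_k-f\|^2\to0$. By \eqref{eq:triangle}, replacing $f$ by $f_k$ changes $\cI(\bPhi)^{1/2}$ by at most $(N\E\|f_k-f\|^2/2)^{1/2}$, uniformly in $\bPhi$. The same holds for $\cG_m$ with $m\le N$, if for general priors we define it with isonormal processes as features. We may therefore assume that $\pi$ has finite support.

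\emph{Step 2.} Condition on $\bPhi$, and add rows if needed so that it has $M$ orthonormal rows. Let $f_0=f-\int f\,dQ$. The component of $\bPhi\by$ along $\bPhi\mathbf 1$ has a signal bounded by $R\sqrt N$, so it contributes at most $\frac12\log(1+NR^2)$ to the information. The orthogonal component is a function of $\sum_i\phi_i\{f_0(V_i)+\epsilon_i\}$, where the $\phi_i$ are the columns of $\bPhi$. On centered functions, $\xi_i(g)=g(V_i)$ are independent regular features, with $2R$ in place of $R$. Centering is an orthogonal projection, so it does not increase $\cW$. Lemma~\ref{lem:upper} thus bounds the information under any prior $\nu$ on the support of $\pi$ by
\[
e^{CR^4\eta}\{\cW_\nu(s)+L_M(s)\}+\tfrac12\log(1+NR^2).
\]
If $\pi=\sum_lw_l\nu_l$, then revealing the label $l$ shows that the information under $\pi$ is at most $\sum_lw_l\KL(\nu_l\|\pi)$ plus the average information under the $\nu_l$. Hence $\cI(\bPhi)\le e^{CR^4\eta}\cS_M+\frac12\log(1+NR^2)$.

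\emph{Step 3.} By Lemma~\ref{lem:lower}, every oblivious sketch with at most $M$ rows satisfies
\begin{equation}\label{eq:all}
\cI(\bPhi)^{1/2}\le e^{CR^4\eta}\big\{\cG_M^{1/2}+CR^8(\log N)^{3/2}\big\}.
\end{equation}

\emph{Step 4.} The law of $\bGamma_M$ is unchanged when its columns are multiplied by independent signs $\varsigma_i$. Given the matrix before this change, we obtain a frame experiment with regular features $\xi_i(g)=\varsigma_ig(V_i)$. Lemma~\ref{lem:replace} with $\delta=\max_ip_i$ and Jensen's inequality give $\cI_M\ge\cG_M\exp\{-CR^4(\E\max_ip_i)^{1/2}\}$. By \eqref{eq:beta} with $\lambda=1/4$, we have $\E\max_ip_i\le C(M+\log N)/N\le C\eta^2$. Therefore
\begin{equation}\label{eq:gauss}
\cI_M\ge e^{-CR^4\eta}\,\cG_M .
\end{equation}
Combine \eqref{eq:all} with \eqref{eq:gauss}, square, and use $R^4\eta\le1$ to obtain the stated bound. Finally $\cI_M\le MR^2/2$ by (F1). The conditions in \eqref{eq:headline} therefore imply $M\to\infty$, $\eta\to0$ and $\mathcal E=o(\cI_M)$.
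\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gp}]
Let $R=\log^bN$, and let $\cI^R$ denote information under the prior conditioned on $\|f\|_\infty\le R$. The complementary event has probability $\delta\le1/(NR^2)$. Revealing whether it occurs and using (F1), we find that every sketch satisfies
\[
\cI^R(\bPhi)-\tfrac12\le(1-\delta)\cI^R(\bPhi)\le\cI(\bPhi)\le\cI^R(\bPhi)+\log2+\tfrac12 .
\]
Apply Theorem~\ref{thm:main} to the conditioned prior. Since $\eta$ decays as a power of $N$, we have $R^4\eta\to0$ and $\mathcal E=o(\cI_M)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:risk}}\label{app:thmrisk}
\begin{proof}
Let $\cD$ be the data from $\bPhi$. Let $\cD'$ be the data from $\bGamma_{M'}$, applied to an independent data set with the same $f$. The projection onto the row space of $\bGamma_{M'}$ has mean $(M'/N)\Id$, so (F1) gives $I(f;\cD'\mid\cD)\le M'\cR(\bPhi)/2$. By the chain rule and Theorem~\ref{thm:main},
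\begin{equation}\label{eq:increment}
\cI_{M'}-\cI_M\le\cI(\bPhi)+\tfrac12M'\cR(\bPhi)-\cI_M\le M\cR(\bPhi)+C\mathcal E .
\end{equation}

We next bound $\cR(\bGamma_{M'})$ by this increment. From now on there is one data set, and $\bGamma_M$ consists of the first $M$ rows of $\bGamma_{M'}$. Let $P$ project onto the row space of $\bGamma_M$, and put $b=M'-M$. Let $f'$ be a posterior draw given $\cD'$. Set $\Delta=f-f'$, $\bv=(\Delta(V_i))_{i\le N}$ and $\bv^\perp=\bv-P\bv$.

Given $\cC=(V,\bGamma_M,\bGamma_M\by)$, the remaining rows reveal the projection of $\by$ onto a uniformly distributed $b$-dimensional subspace of the kernel of $P$. By \eqref{eq:beta} and $|\bv|^2\le4R^2N$, the affinity of this observation is at most
\[
\{1+|\bv^\perp|^2/(4N)\}^{-b/2}\le\exp\{-b|\bv^\perp|^2/(16R^2N)\}.
\]
So \eqref{eq:affinity} gives $\E|\bv^\perp|^2/N\le16R^2(\cI_{M'}-\cI_M)/b$. By (F1), $\E|P\bv|^2\le4\cI_{M'}$.

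It remains to pass from $|\bv|^2/N$ to $\|\Delta\|^2$. For fixed $\Delta$ and an independent design, the bound $e^{-x}\le1-x/2$ on $[0,1]$ gives $\E\exp\{-|\bv|^2/(4R^2)\}\le\exp\{-N\|\Delta\|^2/(8R^2)\}$. Also
\[
I(f,f';V)=I(f';V\mid f)\le I(f';f,\cD')=I(f';\cD')=\cI_{M'} .
\]
The Donsker--Varadhan inequality yields $\E\|\Delta\|^2\le2\E|\bv|^2/N+8R^2\cI_{M'}/N$. Since $\E\|\Delta\|^2=2\cR(\bGamma_{M'})$ and $b\le N$,
\[
\cR(\bGamma_{M'})\le CR^2\Big\{\frac{\cI_{M'}-\cI_M}{b}+\frac{\cI_M}N\Big\}.
\]
Now \eqref{eq:bayesrisk} follows from \eqref{eq:increment}, $b=\varepsilon M$ and $\cI_M/N\le\mathcal E/M$.

For \eqref{eq:minimax} we use the minimax theorem \citep[Chapter~2]{lecam1986}. In a dominated experiment with a compact metrizable action space and a bounded lower semicontinuous loss, the minimax risk is the supremum of the Bayes risks over finitely supported priors. Here the action space is the ball of radius $R$ in $L_2(Q)$ with the weak topology, and convexity of the loss makes randomization unnecessary. For each such prior on $\mathcal F$, we have $\cR(\bPhi)\le\cR^*(\bPhi,\mathcal F)$ and $\cI_M\le MR^2/2$. Substitute these bounds in \eqref{eq:bayesrisk} and take the supremum.
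\end{proof}

\section{Proof of Theorem~\ref{thm:which}}\label{app:which}
\begin{proof}
Let $m=\sum_ip_i\le M$ be the rank. Condition \eqref{eq:spread} says that $\E m/M\to1$ and $\E\sum_ip_i^2/M\to0$.

\emph{Sufficiency in (i).} Fix $\delta>0$. Restrict the row space to the vectors that vanish at every $i$ with $p_i>\delta$. The restricted sketch has rank $m'\ge m-\delta^{-2}\sum_ip_i^2$, and its leverages are at most $\delta$. Introduce random signs as in Step~4 of Appendix~\ref{app:main}. If $m'\ge2$, Lemma~\ref{lem:replace} and concavity show that its information is at least $e^{-CR^4\sqrt\delta}(m'/M)\cG_M$. Hence
\[
\cI(\bPhi)\ge e^{-CR^4\sqrt\delta}\,\frac{\E m'-1}M\,\cG_M=e^{-CR^4\sqrt\delta}\{1-o(1)\}\,\cG_M .
\]
Applying \eqref{eq:all} to $\bGamma_M$ gives $\cG_M\ge\{1-o(1)\}\cI_M$. Let $\delta\to0$, and use Theorem~\ref{thm:main} for the upper bound.

\emph{A family of priors.} Divide the design space into $K$ cells of equal probability. Give $f$ i.i.d.\ bounded values on the cells, with mean zero and variance $v$. Let $K\to\infty$ with $M$ and $N$ fixed, and let $\bz$ have $N$ i.i.d.\ coordinates with the same law. Then
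\begin{equation}\label{eq:cells}
\cI(\bPhi)\to\sI(\bPhi\bz\mid\bPhi),\qquad\cG_M\to\tfrac M2\log(1+v),
\end{equation}
where $\bPhi$ has orthonormal rows. The first limit holds because the records fall in distinct cells with probability tending to one. For the second, condition on the Gaussian features. By the Lindeberg central limit theorem and convergence of second moments, the signal tends almost surely to $N(0,v\,\Id)$ in quadratic Wasserstein distance. Then \eqref{eq:triangle} and Fatou's lemma give the lower bound, and the maximum entropy property of the normal law gives the upper bound.

Fix $\bPhi$ and put $Y=\bPhi\bz+\epsilon$. We have $\langle\theta_i,Y\rangle=\sum_jc_{ij}z_j+\langle\theta_i,\epsilon\rangle$, where $c_{ij}=\langle\theta_i,\phi_j\rangle$, $\sum_jc_{ij}^2=1$ and $c_{ii}=\sqrt{p_i}$. Let $D_i$ be the divergence from the law of this variable to $N(0,1+v)$. By (F3),
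\begin{equation}\label{eq:deficit}
\sI(\bPhi\bz)\le\frac m2\log(1+v)-\sum_ip_iD_i .
\end{equation}

\emph{Necessity in (i).} Let the cell values be random signs. Since $0<\cos x\le\exp(-x^2/2-x^4/12)$ for $|x|\le1$, we have $\E\cos\langle\theta_i,Y\rangle\le\exp(-1-p_i^2/12)$. Under $N(0,2)$ the mean of the cosine is $e^{-1}$. Pinsker's inequality gives $D_i\ge cp_i^4$. For $K$ large enough, depending on $N$, it follows from \eqref{eq:cells}, \eqref{eq:deficit} and \eqref{eq:gauss} that
\[
\cI(\bPhi)\le\frac{\log2}2\,\E m-c\,\E\sum_ip_i^5+1,\qquad\cI_M\ge\{1-o(1)\}\frac{\log2}2\,M .
\]
Efficiency therefore forces $\E m/M\to1$ and $\E\sum_ip_i^5/M\to0$. Since $p^2\le\delta p+\delta^{-3}p^5$ for every $\delta>0$, condition \eqref{eq:spread} follows.

\emph{Part (ii).} Let the cell values be $2a$ with probability $1/3$ and $-a$ otherwise, where $a>0$ is small. Then $v=2a^2$, and $\log\E e^{\mathrm itz_1}=-a^2t^2-\mathrm ia^3t^3/3+O(a^4t^4)$ for $|t|\le1$. Hence
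\[
\E(\sin\langle\theta_i,Y\rangle\mid\bPhi)=-\tfrac13e^{-1/2-a^2}a^3\sum_jc_{ij}^3+O(a^4).
\]
For the Gaussian sketch, sign-invariance gives $\E(\sum_jc_{ij}^3\mid p_i)=p_i^{3/2}$. The inequalities of Pinsker and Jensen yield $\E(D_i\mid p_i)\ge ca^6p_i^3-Ca^8$. Since $\E\sum_ip_i^4\ge\kappa^3M$, the limit of $\cI_M$ in \eqref{eq:cells} is at most
\[
M\{\tfrac12\log(1+v)-c\kappa^3a^6+Ca^8\}.
\]

Compare the sketch that records $(y_{2j-1}-y_{2j})/\sqrt2$ for $j=1,\dots,M$. In the limit its coordinates are i.i.d., with symmetric signal $S=(z_1-z_2)/\sqrt2$. By Mehler's formula, the $\chi^2$ divergence of one coordinate from $N(0,1+v)$ is
\[
\sum_{j\ge1}\Big(\frac v{1+v}\Big)^j\{\E h_j(S/\sqrt v)\}^2 .
\]
The first three terms vanish. The rest sum to $O(a^8)$, because $|S|/\sqrt v\le3/2$ and the $h_j$ are uniformly bounded on compact sets. This sketch thus has limiting information at least $M\{\frac12\log(1+v)-Ca^8\}$. Choose $a$ small in terms of $\kappa$, and then $K$ large. This proves the first inequality in (ii), and $\cI_M\le M/2$ gives the second.
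\end{proof}

\end{document}
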